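# How Much Can Local Aggregation Help? Optimal Cancellation of the Upward Drift in Hierarchical SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

In hierarchical SGD (H-SGD), $n$ workers average their models often within groups of size $K$ and rarely across groups. Under random grouping, the existing analysis charges an error of order $K^{-1/2}$ for the missing global aggregations. We determine how much of this error is unavoidable. We let local servers train on subgroups of several sizes and combine the results with fixed signed weights. If the gradients have $s$ bounded derivatives, one global aggregation then reproduces the model that would result from making every aggregation global, up to an error $O(K^{-s/2}+(nK)^{-1/2})$. For analytic losses, the first term becomes $e^{-\Omega(K)}$. The bounds are dimension-free and allow non-IID data, stochastic gradients and non-convex losses. For strongly convex losses they are uniform in the length of training. We prove matching lower bounds for every protocol whose global server averages, whatever the groups compute. In particular, on well-conditioned analytic problems, groups of size $\Theta(\log n)$ are necessary and sufficient to reach accuracy $n^{-1/2}$ with one global averaging step. Unmodified H-SGD needs groups of size $\Theta(\sqrt n)$.

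## 1 Introduction

Distributed SGD minimizes
$$f(w)=\frac1n\sum_{j=1}^nF_j(w),\qquad w\in\mathbb R^d, \tag{1}$$
where worker $j$ holds the loss $F_j$. Local SGD averages all models every $I$ iterations. H-SGD divides the workers into $N$ groups of size $K=n/N$. It averages within groups every $I$ iterations, and across groups only every $G$ iterations.

Wang et al. (2022) explained the benefit of local aggregation by splitting data heterogeneity into an *upward* divergence between groups and a *downward* divergence within them. Random grouping leaves about a $1/K$ fraction in the upward part, so the groups drift apart at a rate proportional to $K^{-1/2}$. Their bound for H-SGD lies between the bounds for local SGD with periods $I$ and $G$, which they call the sandwich behavior.

We ask how close a hierarchy can come to the good side of this sandwich. The groups do drift apart at rate $K^{-1/2}$, but the global model need not inherit an error of that size. Under random grouping, a subgroup relates to its group much as the group relates to the population. A group can therefore estimate the bias caused by its isolation from the behavior of its own subgroups, and remove that bias without communicating upward. We show that this works to every order that the smoothness of the losses permits, and that no averaging protocol does better.

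**Table 1.** Root-mean-square upward error, with the conditioning fixed.

| Method | Derivatives of the gradient | Error | $K$ needed for error $n^{-1/2}$ |
|---|---|---|---|
| H-SGD (Wang et al. 2022) | 1 | $O(K^{-1/2})$ | $n$ |
| Averaging (Zhang et al. 2013) | 2 | $O(K^{-1}+n^{-1/2})$ | $n^{1/2}$ |
| Corrected averaging (Zhang et al. 2013) | 3 | $O(K^{-3/2}+n^{-1/2})$ | $n^{1/3}$ |
| This paper | any $s$ | $\Theta(K^{-s/2}+(nK)^{-1/2})$ | $\Theta(n^{1/s})$ |
| This paper | analytic | $e^{-\Theta(K)}+\Theta((nK)^{-1/2})$ | $\Theta(\log n)$ |

The first row is the square root of the upward term in a stationarity bound. Rows two and three treat each worker as one IID sample, measure the distance to the population minimizer, and hide dimension factors.

**Main Contributions.**

- We give a dimension-free expansion of the model trained by a random group, with a remainder that is explicit in the order (Lemma 2).
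- We use it to cancel the upward bias to any order (Theorem 1). One version needs no additional computation by the workers (Theorem 2).
- We prove matching lower bounds, which determine the minimax error of one global averaging step (Theorem 3).
- We deduce a one-round guarantee for strongly convex losses, a smaller upward term for non-convex losses, and a multi-level version (Corollaries 1–3).

## 2 Related Works

H-SGD was analyzed by Zhou and Cong (2019), Castiglia et al. (2020), Liu et al. (2020) and Wang et al. (2022). Control variates remove drift (Karimireddy et al. 2020; Fang et al. 2024), and distributed variance reduction exploits random data allocation (Lee et al. 2017). These methods use information from earlier global rounds. Mangold et al. (2024) reduce the bias of federated averaging by extrapolating in the step size. We extrapolate in the group size, which remains useful for arbitrarily long global periods.

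The closest one-round result is the first-order correction of Zhang et al. (2013). Shamir et al. (2014) show that averaging can fail when the condition number grows with $K$. Arjevani and Shamir (2015) prove a one-round lower bound for data that are similar but not randomly partitioned. Salehkaleybar et al. (2021) study nonlinear servers, with rates whose exponent depends on the dimension. Multilevel estimators remove bias by allowing unbounded sample sizes (Blanchet and Glynn 2015).

Our weights are those of the classical generalized jackknife (Quenouille 1956; Schucany et al. 1971). High-order bias reduction, and the exponent $s/2$, are known in functional estimation (Jiao and Han 2020; Koltchinskii 2022). Chassagneux et al. (2022) extrapolate in the size of a particle system, and Low et al. (2019) use well-conditioned nodes similar to those of Theorem 2. Our lower bounds adapt random bump functions (Nemirovski 2000), symmetrization (Minsky and Papert 1969) and message counting (Babai et al. 2003). To our knowledge, the dimension-free expansion for heterogeneous training, the logarithmic group size and the minimax rate are new.

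## 3 H-SGD Setup

We describe one global round, started at $w^0$. Let $I$ divide $G$ and put $\eta=\gamma I$, where $\gamma$ is the learning rate. The data samples are independent of the grouping, and we condition on them.

In local round $t$, worker $j$ takes $I$ SGD steps and moves a model $w$ to $w+\eta v_j^t(w)$. For $I=1$, the field $v_j^t$ is a negative stochastic gradient. A *team* $S\subseteq[n]$ that aggregates only among its own members computes
$$x_S^0=w^0,\qquad x_S^{t+1}=x_S^t+\eta\,v_S^t(x_S^t),\qquad v_S^t=\frac1{|S|}\sum_{j\in S}v_j^t. \tag{2}$$
Write $x_S=x_S^{G/I}$, and use the subscript $\star$ for $S=[n]$. Our target $x_\star$ is the output of local SGD with period $I$. H-SGD outputs the mean of $x_S$ over its $N$ groups.

Given sizes $K=k_1>\dots>k_m\ge1$, define
$$c_i=\prod_{l\ne i}\frac{1/k_l-1/n}{1/k_l-1/k_i}. \tag{3}$$
These are Lagrange weights: $\sum_ic_iP(1/k_i)=P(1/n)$ for every polynomial $P$ of degree less than $m$.

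> **Algorithm 1: Extrapolated H-SGD (one global round)**
>
> **Input:** $w^0,\gamma,I,G$, and for each $i\le m$ a family $\mathcal S_i$ of $k_i$-subsets of $n$ slots.
>
> 1. Assign the workers to the slots by a uniformly random permutation.
> 2. Every team runs (2) through its local server. A worker uses the same samples in all its teams.
> 3. **Global aggregation:** output $\hat w=\sum_{i=1}^m\frac{c_i}{|\mathcal S_i|}\sum_{S\in\mathcal S_i}x_S$.

Each local server forms its part of the last sum and sends one vector upward. We use three layouts. The first two place the same teams inside each of $N\ge2$ groups of size $K$.

- **Nested.** Take $k_i=\lfloor K/2^{i-1}\rfloor$. The teams of size $k_i$ are consecutive blocks, laid cyclically around the group until all members are covered equally often. If $2^{m-1}$ divides $K$, each worker trains $m$ models.
- **Complete.** Take $k_i=K-(i-1)\lfloor K/(2m)\rfloor$. Every subset of a group with one of these sizes is a team. This costs up to $2^K$ runs per group.
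- **Disjoint.** Take $k_{i+1}=\lfloor k_i\,i^2/(i+1)^2\rfloor$ and form $\lfloor n/(mk_i)\rfloor$ teams of size $k_i$. All teams are disjoint, and leftover workers are idle. This is H-SGD with unequal groups and signed weights, so each worker trains at most one model.

With $m=1$ we recover unmodified H-SGD. With $m=2$ and $N$ large, the nested layout uses about twice the group's model minus the mean of the models of its two halves.

## 4 Convergence Analysis for Two-level H-SGD

### 4.1 Assumptions

Derivatives are measured in operator norm, and $\|Y\|_{L^r}=(\mathbb E\|Y\|^r)^{1/r}$. The constants $c,C,C_0$ are positive and absolute, while $c_s,C_s$ depend only on $s\in\{1,2,\dots,\infty\}$.

**Assumption 1.** There are $L,\rho,q>0$ such that the following hold for all $j$ and $t$.

a) **Smoothness.** $v_j^t$ is $C^s$, and $\|D^pv_j^t(w)\|\le p!\,L\rho^{1-p}$ for all $w$ and all integers $1\le p\le s$.

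b) **Bounded divergence.** $\|v_j^t(x_\star^t)-v_\star^t(x_\star^t)\|\le L\rho$.

c) **Stability.** The map $w\mapsto w+\eta v_j^t(w)$ is $q$-Lipschitz.

We call $s=\infty$ the analytic case. The global period enters only through
$$\lambda\ge\eta L\sum_{t=0}^{G/I-1}q^t,\qquad A=\lambda(1+\lambda),$$
where any such $\lambda$ may be used. Assumption 1 does not require the update to be SGD. For SGD, it follows from conditions on the stochastic gradients $g_j(w,\zeta)$, which are unbiased gradients of sample losses.

**Lemma 1.** Suppose that $\|g_j(w,\zeta)-\nabla f(w)\|\le\beta$ and $\|D^pg_j(w,\zeta)\|\le p!\,L_0\rho_0^{1-p}$ for all $j,w,\zeta$ and $1\le p\le s$. Arrange that $L_0\rho_0=4\beta$ by decreasing $\rho_0$ or increasing $L_0$. If $\gamma IL_0\le1/4$, then Assumption 1 holds with $L=4L_0$, $\rho=\beta/L_0$ and
$$\lambda=\begin{cases}4(e^{\gamma GL_0}-1)&\text{in general},\\ 4\gamma GL_0&\text{for convex sample losses},\\ 5L_0/\mu&\text{for }\mu\text{-strongly convex sample losses}.\end{cases}$$

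For example, $\ell_2$-regularized logistic regression with bounded features satisfies these conditions with $s=\infty$. This follows from Cauchy's estimates, since the sigmoid is bounded on the strip $|\operatorname{Im}z|\le\pi/2$.

### 4.2 Convergence Analysis

**Technical Challenge.** A direct Taylor expansion would require $v_S$ to be close to $v_\star$ together with its derivatives. In high dimension, even their Jacobians can be far apart for every small team. We instead build a polynomial approximation to the team's trajectory. Its terms are vectors, so they concentrate without dimension factors. We then bound the amount by which it violates (2). To reach logarithmic group sizes, the remainder must stay small when the order is proportional to $K$.

Call a kernel $B:[n]^p\to\mathbb R^d$ *centered* if its sum over any one argument is zero.

**Lemma 2.** Under Assumption 1, there are centered kernels $B_p$, for integers $1\le p\le s$, with $\|B_p(\mathbf j)\|\le2\rho\lambda(8A)^{p-1}$ and the following property. Put $y_p(S)=|S|^{-p}\sum_{\mathbf j\in S^p}B_p(\mathbf j)$. For every integer $1\le m\le s$ and a uniformly random set $S$ of any size $k$,
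$$\Big\|x_S-x_\star-\sum_{p=1}^my_p(S)\Big\|_{L^2}\le\rho\lambda\Big(C_0A\sqrt{\tfrac mk}\Big)^m. \tag{4}$$

The mean of $y_p(S)$ is a polynomial in $1/k$ of degree less than $p$ that vanishes at $k=n$. The weights (3) therefore cancel it exactly. Write $\mathcal E=\|\hat w-x_\star\|_{L^2}$, where the expectation is over the grouping.

**Theorem 1.** Suppose that Assumption 1 holds.

(a) Unmodified H-SGD has $\mathcal E\le C\rho\lambda A/\sqrt K$. If $s\ge2$, it has $\mathcal E\le C\rho\lambda A(1+A)/K$.

(b) If $s<\infty$ and $K\ge2^{s-1}$, the nested layout with $m=s$ has
$$\mathcal E\le C_s\,\rho\lambda\left[\Big(\frac A{\sqrt K}\Big)^s+\frac A{\sqrt{nK}}\right]. \tag{5}$$

(c) If $s=\infty$, the complete layout with $m=\max\{1,\lfloor cK/(1+A)^2\rfloor\}$ has
$$\mathcal E\le C\rho\lambda\left[\exp\Big(-\frac{cK}{(1+A)^2}\Big)+\frac A{\sqrt{nK}}\right]. \tag{6}$$

**Remark 1.** The second term in (5) and (6) is smaller than the usual sampling rate $n^{-1/2}$. Every worker receives the same total weight, so the first-order fluctuations cancel for every grouping.

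The next theorem gives up this property to avoid all additional training.

**Theorem 2.** Under Assumption 1, let $m\le s$ and $2m^3\le K\le n/m$. The disjoint layout has
$$\mathcal E\le\rho\lambda\left[\Big(\frac{CAm^{3/2}}{\sqrt K}\Big)^m+\frac{4m^{3/2}}{\sqrt n}\right]. \tag{7}$$

**Corollary 1 (One global aggregation).** In the strongly convex case of Lemma 1, let $\kappa=L_0/\mu$. The following hold for every $G$, so $G$ may be the whole length of training.

- If $s<\infty$ and $K\ge C_s\kappa^4n^{1/s}$, the nested layout has $\mathcal E\le C_s\beta/(\mu\sqrt n)$.
- If $s=\infty$ and $K\ge C\kappa^4\log n$, the complete layout has $\mathcal E\le C\beta/(\mu\sqrt n)$.
- If $s=\infty$, $m=\lceil\log n\rceil$ and $C\kappa^4m^3\le K\le n/m$, the disjoint layout has $\mathcal E\le C\beta m^{3/2}/(\mu\sqrt n)$.

This follows by substituting $\rho\lambda=5\beta/\mu$ and $A\le30\kappa^2$ into (5)–(7).

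**Remark 2.** The scale $\beta/(\mu\sqrt n)$ is the usual statistical error of the minimizer of (1) when the workers are sampled from a population. At this accuracy, small groups can replace every global aggregation except the last. The grouping is drawn only once.

**Corollary 2 (Non-convex losses).** Under the conditions of Lemma 1, let $f\ge f^*$, let the stochastic gradients have variance at most $\sigma^2$, and let $\gamma GL_0\le1/10$. Run the method of Theorem 1(b) for $R$ global rounds, with a fresh grouping in each. Let $w^r$ be the model after $r$ rounds and put $T=RG$. Then
$$\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla f(w^r)\|^2\le\frac{3(f(w^0)-f^*)}{\gamma T}+C\Big(\frac{\gamma L_0\sigma^2}n+\gamma^2L_0^2I^2\beta^2\Big)+C_sU,$$
where
$$U=\beta^2\left[\Big(\frac{\gamma^2L_0^2G^2}K\Big)^s+\frac{\gamma^2L_0^2G^2}{nK}\right].$$
If $s\ge2$, unmodified H-SGD with fresh groupings satisfies the same bound with $U=\beta^2\gamma^2L_0^2G^2/K^2$.

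**Remark 3.** For $s=1$, the term $U$ has the form of the upward divergence term of Wang et al. (2022), with the uniform bound $\beta$ in place of their divergence. One more derivative lets unmodified H-SGD take $G=KI$, rather than $G=\sqrt K\,I$, before the upward term exceeds the downward one. Corollary 2 keeps the restriction $\gamma GL_0=O(1)$, under which minibatch SGD is a drift-free alternative. Corollary 1 has no such restriction.

### 4.3 Lower Bounds

An *averaging protocol* chooses, at random and independently of the losses, a partition into groups $V$ of at most $K$ workers and arbitrary functions $\psi_V$. It outputs
$$\hat w=\sum_V\psi_V\big((F_j)_{j\in V}\big).$$
Each group thus knows its members' losses completely and has unlimited computation.

Let $\mathcal F_s$ be the class of loss families, in all dimensions, with
$$\tfrac12\,\mathrm{Id}\preceq\nabla^2F_j\preceq2\,\mathrm{Id},\qquad\|\nabla F_j(0)\|\le1,\qquad\|D^p\nabla F_j\|\le p!\quad(2\le p\le s).$$
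Let $w^*$ minimize $f$. Define $\mathcal R_s(n,K)$ as the infimum of $\sup_{\mathcal F_s}\|\hat w-w^*\|_{L^2}$ over averaging protocols.

**Theorem 3.** Let $n=NK$ with $N\ge64$.

(a) For $s<\infty$,
$$c_s\big(K^{-s/2}+(nK)^{-1/2}\big)\le\mathcal R_s(n,K)\le C_s\big(K^{-s/2}+(nK)^{-1/2}\big).$$

(b) In the analytic case,
$$c\big(e^{-CK}+(nK)^{-1/2}\big)\le\mathcal R_\infty(n,K)\le C\big(e^{-cK}+(nK)^{-1/2}\big).$$

(c) Suppose instead that each group sends $b\ge1$ bits to a server that may process them arbitrarily. Let $K'=K+\lceil\log_2(nb)\rceil$. If $64K'\le n$ and $s<\infty$, the worst-case error on $\mathcal F_s$ is at least $c_s(K')^{-s/2}$.

(d) The mean of the minimizers of uniformly random groups, which is the limit of unmodified H-SGD, has worst-case error at least $c/K$ on $\mathcal F_\infty$.

**Remark 4.** Unmodified H-SGD is optimal for $s=1$ and $s=2$, and for no larger $s$. With one global averaging step, the smallest group size that achieves error $O(n^{-1/2})$ is $\Theta(n^{1/s})$, or $\Theta(\log n)$ for analytic losses.

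## 5 H-SGD with More Than Two Levels

Step 3 of Algorithm 1 is a sum, so any number of intermediate servers can compute it in one upward pass. If the lowest groups are too small, we can instead extrapolate at a higher level.

Divide the workers into equally sized subtrees, called *units*. Each unit runs ordinary multi-level H-SGD internally and is fully synchronized every $I$ iterations.

**Corollary 3.** Lemma 1, Theorems 1 and 2, and Corollary 1 hold with units in place of workers. Here $n$ and $K$ count units, and $x_\star$ is the output of multi-level H-SGD when every level above the units aggregates every $I$ iterations. The constants do not depend on the depth.

## 6 Conclusion

Random grouping lets a group estimate and remove its own upward bias. The error that remains after one global averaging step is of order $K^{-s/2}+(nK)^{-1/2}$, and the first term is exponentially small for analytic losses.

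Our bounds are sharp in $n$ and $K$, up to the constant in the analytic exponent. We do not claim that the factor $\kappa^4$ is sharp. The absolute constants are large, and we have not tested the method experimentally. Gradient noise is treated as a bounded perturbation, and for non-convex losses $\lambda$ grows exponentially with $\gamma GL_0$. We prove that logarithmic groups are necessary only for averaging servers.

# Appendix

## A Auxiliary Results

Let $\pi$ be a uniformly random permutation of $[n]$. Write $\pi(\mathbf i)=(\pi(i_1),\dots,\pi(i_r))$ and $(k)_r=k(k-1)\cdots(k-r+1)$. The notation $[z^p]$ extracts the coefficient of $z^p$.

**Lemma A.1.** Let $B:[n]^p\to\mathbb R^d$ be centered with $\|B\|\le b$. Let $k\le n$, and let $|a_{\mathbf i}|\le1$ be fixed numbers. For every integer $\ell\ge1$,
$$\Big\|k^{-p}\sum_{\mathbf i\in[k]^p}a_{\mathbf i}B(\pi(\mathbf i))\Big\|_{L^{2\ell}}\le b\Big(\frac{260\,p\ell}k\Big)^{p/2}.$$

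*Proof.* Expand the $2\ell$-th power of the norm as a product of $\ell$ inner products. This gives a scalar centered kernel in $r=2p\ell$ arguments, bounded by $b^{2\ell}$. It therefore suffices to show, for every scalar centered kernel $Q$ with $|Q|\le1$, that
$$\sum_{\mathbf i\in[k]^r}|\mathbb EQ(\pi(\mathbf i))|\le(130\,rk)^{r/2}. \tag{8}$$
This is immediate if $k\le2r$. Otherwise put $\delta=\sqrt{2r/k}<1$, and let $u(\mathbf i)$ count the values that occur exactly once in $\mathbf i$.

We claim that $|\mathbb EQ(\pi(\mathbf i))|\le\delta^{u(\mathbf i)}$, and use induction on the number of distinct values. The claim is clear if $u=0$. Otherwise, say $i_1$ occurs once, and let $J$ be the set of the other values. Given $\pi$ on $J$, the image $\pi(i_1)$ is uniform outside $\pi(J)$. Since $Q$ is centered,
$$\mathbb EQ(\pi(\mathbf i))=-\frac1{n-|J|}\sum_{a\in J}\mathbb EQ(\pi(a),\pi(i_2),\dots,\pi(i_r)).$$
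Each new tuple has fewer distinct values, of which at least $u-2$ occur once. Also $|J|/(n-|J|)\le\delta^2$. The claim follows.

Now count tuples by their multiplicities. For $0<z\le1$ we have $e^z-z\le1+z^2$, so
$$\sum_{\mathbf i}\delta^{u(\mathbf i)}=r!\,[z^r](e^z-z+\delta z)^k\le r^rz^{-r}e^{k(z^2+\delta z)}.$$
Taking $z=\sqrt{r/k}$ gives (8), because $e^{2+2\sqrt2}<130$. ∎

**Lemma A.2.** Let $W_1,\dots,W_M$ be the images under $\pi$ of disjoint ordered blocks of $k$ slots. If $\mathbb E\psi(W_1)=0$, then
$$\mathbb E\Big\|\frac1M\sum_{a=1}^M\psi(W_a)\Big\|^2\le\frac2M\,\mathbb E\|\psi(W_1)\|^2.$$

*Proof.* Assume $M\ge2$. Given the underlying sets, the internal orders are independent. In the cross terms we may therefore average $\psi$ over orders, which does not increase its second moment.

The Kneser graph joins disjoint $k$-subsets of $[n]$. On functions of mean zero, its normalized adjacency operator has eigenvalues $(-1)^r(k)_r/(n-k)_r$ for $1\le r\le k$ (Lovász 1979). Their absolute values are at most $k/(n-k)\le1/(M-1)$. Each of the $M(M-1)$ cross terms is thus at most $\mathbb E\|\psi\|^2/(M-1)$. ∎

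### Proof of Lemma 1 and Corollary 3

Rescale so that $\rho_0=1$. Say that a series $\sum_{p\ge1}a_pz^p$ *dominates* a map $\Phi$ if $\|D^p\Phi\|\le p!\,a_p$ for $1\le p\le s$. By the Faà di Bruno formula, domination is preserved under composition.

Each $g_j$ is dominated by $L_0z/(1-z)$. Hence $t$ SGD steps are dominated by $a^{(t)}$, where
$$a^{(0)}=z,\qquad a^{(t+1)}=a^{(t)}+\gamma L_0\frac{a^{(t)}}{1-a^{(t)}}.$$
By induction, $a^{(t)}(1/4)\le(1+2\gamma L_0)^t/4<1/2$ for $t\le I$. The field $v_j$ is dominated by the mean of $L_0a^{(t)}/(1-a^{(t)})$ over $t<I$. This series is at most $L_0$ at $z=1/4$, so its $p$-th coefficient is at most $4^pL_0$. This proves Assumption 1a.

Compare a worker with gradient descent on $f$ from the same point. Each step multiplies their distance by at most $1+\gamma L_0$ and adds at most $\gamma\beta$. During a local round, any two workers with the same starting point therefore stay within
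$$2e^{1/4}\gamma I\beta\le3\gamma I\beta \tag{9}$$
of each other. This proves Assumption 1b.

In the three cases we may take $q=e^{\gamma IL_0}$, $q=1$ and $q=e^{-\gamma I\mu}$. Summing the geometric series gives the stated $\lambda$. In the last case we use $1-e^{-x}\ge0.8x$ for $0\le x\le1/4$.

All these estimates survive intermediate averaging, so Lemma 1 also holds for units. Theorems 1 and 2 use only Assumption 1, which proves Corollary 3. ∎

## B Proof of Lemma 2

Rescale so that $\rho=1$. For $r\le m$, define the multilinear maps
$$u_r^t=\frac{D^rv_\star^t(x_\star^t)}{r!},\qquad h_{j,r}^t=\frac{D^r(v_j^t-v_\star^t)(x_\star^t)}{r!}.$$
Then $\|u_r^t\|\le L$ for $r\ge1$. Also $\|h_{j,r}^t\|\le2L$ and $\sum_jh_{j,r}^t=0$ for $r\ge0$. Let $h_{S,r}^t$ be the mean over $j\in S$.

### B.1 Constructing the Kernels

We define vectors $y_1^t,\dots,y_m^t$ recursively. Put $y^t(z)=\sum_{p=1}^mz^py_p^t$ and
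$$P^t(z)=\sum_{r=1}^mu_r^t[y^t(z)^{\otimes r}]+z\sum_{r=0}^mh_{S,r}^t[y^t(z)^{\otimes r}].$$
Set
$$y_p^0=0,\qquad y_p^{t+1}=y_p^t+\eta\,[z^p]P^t(z). \tag{10}$$
The coefficient $[z^p]P^t$ consists of $u_1^ty_p^t$ and terms that involve only $y_1^t,\dots,y_{p-1}^t$ and derivatives of order at most $p$. In particular, $y_p^t$ does not depend on $m\ge p$.

By induction,
$$y_p^t=k^{-p}\sum_{\mathbf j\in S^p}B_p^t(\mathbf j)$$
for kernels that do not depend on $S$ or $k$. In every term of $B_p^t$, each index $j_a$ enters linearly through exactly one factor $h_{j_a,r}$. The kernels are therefore centered.

Assumption 1c gives $\|\mathrm{Id}+\eta u_1^t\|\le q$. Summing (10) over time shows, by induction on $p$, that $\|B_p^t\|\le b_p$ for all $t\le G/I$. Here $b(z)=\sum_{p\ge1}b_pz^p$ is the formal solution of
$$b=\lambda\Big(\sum_{r\ge2}b^r+2z\sum_{r\ge0}b^r\Big).$$
This equation is equivalent to $b=2\lambda z+(1+\lambda)b^2$. Hence $b_p$ equals $(2\lambda)^p(1+\lambda)^{p-1}$ times the $(p-1)$-th Catalan number, and
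$$b_p\le2\lambda(8A)^{p-1}\le(8A)^p.$$
We take $B_p=B_p^{G/I}$.

### B.2 Bounding the Residual

Fix $t$ and omit it from the notation. Put $\tilde y=y(1)$, $Z=\max_{p\le m}\|y_p\|^{1/p}$ and
$$\Delta=v_S(x_\star+\tilde y)-v_\star(x_\star)-\sum_{p=1}^m[z^p]P.$$
We claim that, for every $S$,
$$\|\Delta\|\le7L(8Z)^m. \tag{11}$$
An integer $p\ge1$ has $2^{p-1}$ ordered decompositions into positive parts. Therefore, for all $p\ge1$,
$$\|[z^p]P\|\le L(2Z)^p+2L(2Z)^{p-1}. \tag{12}$$

*Case $Z\le1/4$.* Here $\|\tilde y\|\le2Z$. The vector $v_\star(x_\star)+P(1)$ is the degree-$m$ Taylor polynomial of $v_S$ at $x_\star$, evaluated at $\tilde y$. Its error is at most $2L\|\tilde y\|^m$, because the degree-$(m-1)$ remainder and the degree-$m$ term are each at most $L\|\tilde y\|^m$. By (12), the coefficients with $p>m$ contribute at most $5L(2Z)^m$. This gives (11).

*Case $Z>1/4$.* Here $8Z>2$ and $\|\tilde y\|\le(8Z)^m/7$. Assumptions 1a and 1b give
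$$\|v_S(x_\star+\tilde y)-v_\star(x_\star)\|\le L\|\tilde y\|+L\le L(8Z)^m.$$
By (12), the coefficients with $p\le m$ contribute at most $3L(8Z)^m$. This again gives (11).

### B.3 Obtaining the Final Result

Apply Lemma A.1 to $y_p$ with $\ell=\lceil m/p\rceil$, so that $p\ell\le2m$. At every time $t$,
$$\mathbb EZ^{2m}\le\sum_{p=1}^m\|y_p\|_{L^{2\ell}}^{2m/p}\le m\,(8A)^{2m}\Big(\frac{520m}k\Big)^m.$$
With (11), this gives $\|\Delta^t\|_{L^2}\le L(C_0A\sqrt{m/k})^m$.

By (10), the sequence $x_\star^t+\tilde y^t$ follows the recursion (2) with additive error $-\eta\Delta^t$. The update map in (2) is $q$-Lipschitz, so
$$\|x_S-x_\star-\tilde y^{G/I}\|\le\eta\sum_{t<G/I}q^{G/I-1-t}\|\Delta^t\|.$$
Taking $L^2$ norms proves (4). ∎

## C Proofs of the Upper Bounds

In Sections C.1 and C.2 we keep $\rho=1$. Put $\Gamma=\sum_i|c_i|$. From (3),
$$\sum_ic_i=1,\qquad|c_i|\le\prod_{l\ne i}|1-k_l/k_i|^{-1}. \tag{13}$$

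For $1\le r\le p\le m$, the ratio $(k)_r/k^p$ is a polynomial in $1/k$ of degree $p-1$. A uniformly random $k$-subset of a set $W$ contains $r$ given elements with probability $(k)_r/(|W|)_r$. Let $r(\mathbf j)$ be the number of distinct entries of $\mathbf j$. For $|W|\ge K$, we obtain
$$\sum_ic_i\operatorname*{mean}_{S\subseteq W,\ |S|=k_i}y_p(S)=\sum_{\mathbf j\in W^p}\frac{(n)_{r(\mathbf j)}}{n^p\,(|W|)_{r(\mathbf j)}}B_p(\mathbf j). \tag{14}$$
For $W=[n]$, the right side is zero because $B_p$ is centered.

### C.1 Proof of Theorem 1

For a group $W$, let $\psi_p(W)$ be the sum over $i$ of $c_i$ times the mean of $y_p$ over its teams of size $k_i$. These teams cover $W$ evenly, so $\psi_1(W)=K^{-1}\sum_{j\in W}B_1(j)$. The sum of $\psi_1$ over all groups is therefore zero.

Every team is a uniformly random set of its size. Thus (14) with $W=[n]$ gives $\mathbb E\psi_p=0$. Lemmas 2 and A.2 now yield
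$$\mathcal E\le\Gamma\lambda\Big(C_0A\sqrt{\frac m{k_m}}\Big)^m+\sqrt{\frac2N}\sum_{p=2}^m\|\psi_p\|_{L^2}. \tag{15}$$

**Part (a).** The first bound is (15) with $m=1$. If $s\ge2$, apply Lemma 2 at order two to each group. The terms $y_1$ cancel, Lemma A.1 gives $\|y_2\|_{L^2}\le C\lambda A/K$, and the remainder is at most $C\lambda A^2/K$.

**Part (b).** Since $k_{i+1}\le k_i/2$, (13) gives $|c_i|\le\prod_{a\ge1}(1-2^{-a})^{-1}<4$. Also $k_s\ge K/2^s$. Lemma A.1 gives $\|\psi_p\|_{L^2}\le C_s\lambda A^{p-1}K^{-p/2}$. With $a=A/\sqrt K$, (15) becomes
$$\mathcal E\le C_s\lambda\Big(a^s+n^{-1/2}\sum_{p=2}^sa^{p-1}\Big).$$
Each summand is at most $a+a^s$, which proves (5).

**Part (c).** If $cK/(1+A)^2<1$, then $m=1$. Assumptions 1b and 1c give $\|x_S-x_\star\|\le\lambda$, which implies (6).

Otherwise $m\le cK/(1+A)^2\le K/2$. The sizes lie in $[K/2,K]$ and are spaced at least $K/(4m)$ apart. By (13),
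$$\Gamma\le\sum_{i=1}^m\frac{(4m)^{m-1}}{(i-1)!\,(m-i)!}=\frac{(8m)^{m-1}}{(m-1)!}\le(8e)^m.$$
For small enough $c$, the first term of (15) is at most $\lambda e^{-m}$.

In the complete layout, $\psi_p(W)$ is exactly (14) with $|W|=K$. The coefficients on its right side are at most $n^{r-p}(2/K)^r\le(2/K)^p$, so the large weights $c_i$ do not enter the second term of (15). For small enough $c$, Lemma A.1 gives
$$\|\psi_p\|_{L^2}\le2\lambda(8A)^{p-1}\Big(\frac{1040p}K\Big)^{p/2}\le\frac{C\lambda A}K\,p\,2^{-p}\qquad(2\le p\le m).$$
Summing over $p$ and using $K\sqrt N=\sqrt{nK}$ proves (6). ∎

### C.2 Proof of Theorem 2

For $l>i$ we have $k_l/k_i\le i^2/l^2$. Hence (13) gives
$$|c_i|\le\prod_{l\ne i}\frac{l^2}{|l^2-i^2|}=\frac{2(m!)^2}{(m-i)!\,(m+i)!}\le2.$$
Thus $\Gamma\le2m\le2^m$. Also $k_m\ge K/m^2-m\ge K/(2m^2)$. By Lemma 2 and (14) with $W=[n]$, the bias $\|\mathbb E\hat w-x_\star\|$ is at most the first term of (7).

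For a uniformly random $k$-set, Assumption 1b and the variance formula for sampling without replacement give $\|h_{S,0}^t\|_{L^2}\le L/\sqrt k$. Assumption 1c then gives $\|x_S-x_\star\|_{L^2}\le\lambda/\sqrt k$.

The teams of size $k_i$ contain at least $n/(2m)$ workers in total. By Lemma A.2, their mean differs from its expectation by at most $2\lambda\sqrt{m/n}$ in $L^2$. Multiplying by $\Gamma$ gives the second term of (7). ∎

### C.3 Proof of Corollary 2

Condition on the starting point $w$ of a round, and put $\tau=\gamma G$. We may take $\lambda=5\tau L_0$, so that $\rho\lambda=5\tau\beta$ and $A\le8\tau L_0$. Theorem 1 gives $\|\hat w-x_\star\|_{L^2}\le C_s\tau\sqrt U$.

Let $w_j^t$, for $0\le t<G$, be the iterates of the local SGD run from $w$ that produces $x_\star$. Put
$$e^t=\frac1n\sum_j\big(\nabla F_j(w_j^t)-\nabla F_j(w)\big),\qquad E=\max_t\|e^t\|_{L^2}.$$
In each iteration, the mean iterate moves by $-\gamma(\nabla f(w)+e^t+\nu^t)$. Here the $\nu^t$ are martingale differences with second moment at most $\sigma^2/n$. By (9),
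$$E\le\tau L_0\big(\|\nabla f(w)\|+E\big)+\gamma L_0\sigma\sqrt{G/n}+3\gamma IL_0\beta.$$
Since $\tau L_0\le1/10$, we can write $\hat w=w-\tau(\nabla f(w)+e+\nu)$, where $\mathbb E\nu=0$, $\mathbb E\|\nu\|^2\le\sigma^2/(nG)$ and
$$\mathbb E\|e\|^2\le\tfrac2{81}\|\nabla f(w)\|^2+C\Big(\frac{\gamma L_0\sigma^2}n+\gamma^2L_0^2I^2\beta^2\Big)+C_sU.$$
Smoothness and Young's inequality give
$$\mathbb Ef(\hat w)\le f(w)-0.35\,\tau\|\nabla f(w)\|^2+0.65\,\tau\,\mathbb E\|e\|^2+1.5\,\tau\frac{\gamma L_0\sigma^2}n.$$
After substitution, the coefficient of $\|\nabla f(w)\|^2$ is below $-\tau/3$. Summing over rounds completes the proof. ∎

## D Proof of Theorem 3

### D.1 Upper Bounds

Use exact gradients with $I=1$, $\gamma=1/2$ and $w^0=0$. On $\mathcal F_s$ we have $\|w^*\|\le2$ and $\|x_\star^t\|\le4$. Hence $\|\nabla F_j-\nabla f\|\le8$ along this trajectory. Assumption 1 holds with $L=8$, $\rho=1$, $q=3/4$ and $\lambda=16$.

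Let $G\to\infty$ in Theorem 1. Every team converges to its own minimizer, and $x_\star\to w^*$. This gives the upper bounds in (a) and (b). If $s<\infty$ and $K<2^{s-1}$, the output $0$ suffices.

We now prove each term of the lower bounds separately.

### D.2 The Term $K^{-s/2}$ and Part (c)

Let $D=64K\le n$. By the Gilbert–Varshamov bound, there is a set $\Theta\subseteq\{\pm1\}^D$ with $|\Theta|\ge e^{D/8}$ and pairwise Hamming distances at least $D/4$.

Work in $\mathbb R^{D+1}$ with basis $e_0,\dots,e_D$. Assign $\lfloor n/D\rfloor$ workers to each coordinate $i\in[D]$. Given $\theta\in\Theta$, these workers receive $a_j=\theta_ie_i$, and leftover workers receive $a_j=0$. Put $r=1/(4\sqrt D)$. The means $\bar a_\theta=\frac1n\sum_ja_j$ are at distance at least $2r$ from one another and from the origin.

Fix a smooth function $\chi$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. The derivatives of $\varphi(y)=y_0\chi(\|y\|^2)$ have bounds independent of $D$. For signs $\omega\in\{\pm1\}^\Theta$, define
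$$F_j(w)=\tfrac12\|w-a_j\|^2-\epsilon r^{s+1}\sum_{\theta'\in\Theta}\omega_{\theta'}\,\varphi\Big(\frac{w-\bar a_{\theta'}}r\Big).$$
The supports of the bumps have disjoint interiors and avoid the origin. For a small $\epsilon=\epsilon_s\le1/2$, the derivatives of the second term of orders $2,\dots,s+1$ have norm at most $1/2$. The family therefore lies in $\mathcal F_s$. Since $\varphi$ is linear near zero, the minimizer is
$$w^*=\bar a_\theta+\epsilon r^s\omega_\theta e_0.$$

Draw $\theta$ and $\omega$ uniformly and independently, and fix the protocol's randomness. For each $\omega$, a group's losses depend on at most $K$ coordinates of $\theta$. As a function of $\theta$, the output coordinate $\hat w_0$ thus lies in the span of the multilinear monomials of degree at most $K$. This fixed subspace has dimension at most $(eD/K)^K\le|\Theta|/2$.

The expected squared distance from a uniform sign vector to a subspace equals its codimension. Hence the mean squared error is at least $\epsilon^2r^{2s}/2$, and $\mathcal R_s\ge c_sK^{-s/2}$.

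For part (c), take $D=64K'$. For each $\omega$, list the message of every group for every setting of the coordinates that it sees. This list has at most $nb2^K\le2^{D/64}$ bits, and it determines $\hat w_0$ for every $\theta$.

By Hoeffding's inequality, a fixed list predicts more than three quarters of the signs $\omega_\theta$ correctly with probability at most $e^{-|\Theta|/8}$. The union bound over all lists is at most $2^{2^{D/64}}e^{-|\Theta|/8}\le1/2$. The mean squared error is therefore at least $\epsilon^2r^{2s}/8$.

### D.3 The Term $e^{-CK}$ and Part (d)

In the rest of the proof we use the scalar losses
$$F_j(w)=\frac{1+X_j}2w^2-w,\qquad X\in\{0,1\}^n.$$
They lie in $\mathcal F_\infty$. The minimizer is $w^*=\phi(\bar X)$, where $\bar X$ is the mean of the $X_j$ and $\phi(x)=1/(1+x)$. Let $\mathcal R<\infty$ be the worst-case error of a given averaging protocol on this family.

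The expected output is a polynomial of degree at most $K$ in $X$. Average it over all $X$ with $i$ ones. A monomial of degree $r$ has mean $(i)_r/(n)_r$. We obtain a polynomial in $i/n$, of degree at most $K$, that is within $\mathcal R$ of $\phi(i/n)$ for $0\le i\le n$.

Take the $(K+1)$-th finite difference at $0$, with step $h=\lfloor n/(K+1)\rfloor/n\ge1/(2K+2)$. It annihilates the polynomial, so
$$2^{K+1}\mathcal R\ge h^{K+1}\min_{[0,1]}|\phi^{(K+1)}|=\frac{h^{K+1}(K+1)!}{2^{K+2}}.$$
Therefore $\mathcal R\ge\frac12(8e)^{-K-1}$.

For part (d), take $\lfloor n/2\rfloor$ ones. Since $\phi''\ge1/4$ on $[0,1]$, the bias of the mean of the group minimizers is at least
$$\frac18\operatorname{Var}(\bar X_V)=\frac18\cdot\frac{N-1}{n-1}\bar X(1-\bar X)\ge\frac cK,$$
where $\bar X_V$ is the mean over a random group.

### D.4 The Term $(nK)^{-1/2}$

We may assume $\mathcal R\le1/1024$. Fix the protocol's randomness and put $\xi(X)=\hat w-\phi(\bar X)$. Let $\mathbb E_p$ denote expectation under independent Bernoulli$(p)$ coordinates. Let $\partial_j$ be the difference between setting $X_j=1$ and $X_j=0$. Define
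$$M(p)=\mathbb E_p\xi,\qquad\Sigma(p)=\sum_{j<l\text{ in one group}}\mathbb E_p\partial_j\partial_l\xi.$$

The functions $(X_j-p)(X_l-p)/(p(1-p))$, for $j<l$, are orthonormal. The corresponding coefficient of $\xi$ is $p(1-p)\mathbb E_p\partial_j\partial_l\xi$. At most $nK/2$ pairs lie within groups. Bessel's inequality and Cauchy–Schwarz give, for $p\in[1/4,3/4]$,
$$\mathbb E_p\xi^2\ge\frac2{nK}\Big(\frac3{16}\Big)^2\Sigma(p)^2. \tag{16}$$

At least $n^2/4$ pairs lie in different groups. For each of them, $\partial_j\partial_l\hat w=0$ and $\partial_j\partial_l\phi(\bar X)\ge1/(4n^2)$. Since $M''(p)=2\sum_{j<l}\mathbb E_p\partial_j\partial_l\xi$, it follows that
$$\Sigma(p)\ge\tfrac12M''(p)+\tfrac1{16}.$$

Draw $p$ from the symmetric triangular density on $[1/4,3/4]$. The mean of $M''(p)$ is then $16\,[M(\frac14)-2M(\frac12)+M(\frac34)]$. After averaging over the protocol's randomness, this is at least $-64\mathcal R$. Hence $\mathbb E\Sigma\ge\frac1{16}-32\mathcal R\ge\frac1{32}$. Averaging (16) and applying Jensen's inequality gives $\mathcal R^2\ge c/(nK)$. ∎
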